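# CrowdWager: Near-Oracle Crowdsourcing without Gold Tasks for Predictable Workers Who Are Honest on Average

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Behavior prediction lets a crowdsourcing requester follow changing error rates and even profit from malicious workers. However, a predictor needs to know which past answers were correct. We show that grading workers against the requester's own estimates can cost an exponential factor in error, and we determine how much of this loss is unavoidable.

Consider $N$ conditionally independent workers whose answer probabilities are bounded away from zero and may depend arbitrarily on the past. Suppose that on each task they are honest on average, with margin $\delta\ge C\sqrt{\ln N/N}$. Our algorithm, CrowdWager, takes any predictor that is accurate to within $N^{-2}$ when given true labels, and runs it with no gold tasks. It makes at most $1+O(1/(\delta^2N))$ times the mistakes of an oracle that is told every worker's current error rates, and this order is optimal. The algorithm runs in polynomial time for fixed $\delta$ and predictors with a polynomial window. With $O(\delta^{-2}\log N)$ extra hires per task, it also handles budgeted worker selection.

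When the majority may be malicious, we consider an informative crowd of symmetric workers on binary tasks, with oracle error rate $\ell$. Adaptively chosen gold tasks at rate $\mathrm{poly}(N)\sqrt\ell$ suffice to nearly match the oracle, and the exponent $1/2$ cannot be improved in general. Periodic gold tasks at rate $g\ge\ell$ can lose a factor $\Omega(1/g)$.

## 1. INTRODUCTION

Crowd workers tire, learn, and sometimes alternate between honest work and cheating. A requester who knew their current error rates could hire the most informative ones, weight their votes, and reverse the answers of liars. The resulting error can be exponentially smaller than that of majority voting.

CrowdSelect, proposed by Qiu et al. [15], pursues this gain by predicting each worker's next error rate from his past errors. Since those errors are not observed, it grades workers against its own estimated answers. Its authors point out that such grades may drift away from the truth, and they add periodic gold tasks, whose answers are known. Their guarantees concern a single round with given error rates. They do not cover the loop in which a wrong estimate corrupts the grades, and the grades corrupt the next estimate.

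In this paper, we ask how much ground truth behavior prediction really needs. The benchmark is an oracle that is told the current behavior of all workers, and OPT denotes its expected number of mistakes. Throughout, answers are conditionally independent, their probabilities are bounded away from zero, and $N$ is large.

**Crowds that are honest on average need no gold.** Suppose that all $N$ workers answer, and that the crowd has margin $\delta\ge C\sqrt{\ln N/N}$ on every task. Take any predictor that, when fed true labels, is accurate to within $N^{-2}$ on all but $W$ tasks. Without seeing any true label, CrowdWager makes at most
$$\Big(1+\frac{C}{\delta^2N}\Big)\mathrm{OPT}+\frac{CW}{\delta^2}$$
mistakes in expectation (Theorem 4.1). This holds for any fixed number of labels and any horizon, even if error rates jump on every task. The term $1/(\delta^2N)$ is optimal up to a constant (Theorem 4.3).

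The algorithm is polynomial for fixed $\delta$ and polynomial windows (Theorem 4.2). For stationary ergodic crowds, no model of behavior is needed to attain this ratio in the long run (Corollary 4.1). Theorem 4.1 also covers budgeted selection, provided that a small random panel is hired outside the budget.

**Malicious majorities need little gold, but its timing matters.** For symmetric workers on binary tasks, we drop honesty and assume only an informative crowd and an accurate predictor. We obtain a gold rate of about the square root of the oracle's error rate (Theorem 5.1 and Corollary 5.1). For workers who switch between honesty and lying, our gold rate is optimal up to a polynomial in $N$. For the same workers, a fixed schedule must check a constant fraction of all tasks to come within a constant factor of the oracle (Theorem 5.2).

Section 2 outlines the approach, and Section 3 gives the model and the basic lemmas. Section 4 treats selection and fusion without gold. Section 5 treats malicious majorities. We discuss related work in Section 6 and conclude in Section 7.

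## 2. OVERALL APPROACH

CrowdWager has two components: *tracking the unknown labels* and *wagering on the answers*.

The first component keeps weighted hypotheses about past labels and runs the predictor on each. After every task, a hypothesis splits according to the possible new labels. The true hypothesis thereby loses log-weight equal, on average, to the entropy of the label given the answers. We show that this entropy is at most a constant times the oracle's error.

The second component lets hypotheses bet against each other on observable events. The bets are designed so that the true hypothesis never loses in expectation, even though its prediction is only approximate. Moreover, it gains $\Omega(\delta^2N)$ in log-weight for each mistake beyond those that an accurate prediction would incur. Its weight cannot exceed one, so its gains are bounded by its losses. Hence there are only $O(\mathrm{OPT}/(\delta^2N))$ additional mistakes. The argument makes no mixing or slow-drift assumption.

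## 3. WORKER MODEL AND ERROR RATE PREDICTION

### 3.1 Overall framework and notations

There are $N$ workers, $T$ tasks and $K$ labels. A *state* $\theta$ consists of a prior $\pi(z)$ and a confusion matrix $\theta_i(y\mid z)$ for each worker, with all entries at least $\lambda>0$. The constants $C,c>0$ depend only on $K$ and $\lambda$, and may change from line to line. We assume $N\ge C$. Norms are Euclidean unless marked otherwise.

Before task $t$, an environment that sees the entire past chooses a hidden state $\theta^t$. The requester then hires workers, possibly using fresh randomness. The truth $Z_t$ is drawn from the prior, and the hired workers answer independently given $Z_t$. The requester sees the answers $Y_t$ and outputs $\hat Z_t$.

For a worker set $S$, let $q_\theta(z\mid y_S)$ be the posterior in state $\theta$, and let $\ell(\theta,S)$ be the error of the Bayes rule. Every outcome has probability at least $\lambda^{|S|+1}$, so $\ell(\theta,S)\ge\lambda^{|S|+1}$.

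A state is *$\delta$-honest* if
$$\frac1N\sum_i\big(\theta_i(z\mid z)-\theta_i(y\mid z)\big)\ge\delta\qquad\text{for all }y\ne z.$$
The model of [15] is the *symmetric binary* case: labels are uniform on $\{-1,1\}$, and worker $i$ errs with probability $p_i$. There we write $x_i=1-2p_i$, and $\delta$-honesty means that the $x_i$ average at least $\delta$. Individual workers may be malicious.

**Predictors.** A predictor maps the requester's record of hires and answers, together with a string of past labels, to a state. It has *window* $L$ if it reads only the last $L$ labels. Put
$$v(\theta)=\big(\pi(z)\theta_i(y\mid z)\big)_{i,z,y},\qquad\text{so that }\|v(\theta)\|\le\sqrt N.$$
The predictor is *$\varepsilon$-accurate* on task $t$ if its output $\tilde\theta$ on the true labels satisfies $\|v(\tilde\theta)-v(\theta^t)\|\le\varepsilon\sqrt N$. This is a root-mean-square condition over the whole pool. On any other string of labels, the predictor may output any state.

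**Table 1: Notations**

| Notation | Description |
|---|---|
| $\theta^t$ | The state on task $t$ |
| $\ell(\theta,S)$ | The Bayes error of worker set $S$ |
| $M$, OPT | Expected mistakes of the requester and of the oracle |
| $W$ | Expected number of tasks on which the predictor is not $\varepsilon$-accurate |
| $L$ | The predictor's window |
| $m$, $s$ | The panel size, and the maximum number of hires per task |

### 3.2 The failure of self-grading

*Self-grading* feeds the requester's own estimates to the predictor and applies the Bayes rule of the predicted state. It can fail even with an exact predictor of window one.

Take the symmetric binary case with $N$ and $k$ odd, and let $k$ workers always have error rate $1/4$. Split the others into two equal groups. Their error rates are $(1/4,3/4)$ if $Z_{t-1}=1$, and $(3/4,1/4)$ otherwise. The margin is $\delta=k/(2N)$.

After a correct estimate, self-grading errs with the oracle's probability $\ell\le(\sqrt3/2)^N$. After a wrong estimate, it takes a majority in which $N-k$ votes are correct with probability only $1/4$. Changing the law of the other $k$ votes shows that it recovers with probability $\ell'\le3^k\ell$. Its long-run error rate is therefore
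$$\frac{\ell}{\ell+\ell'}\ge\frac12\,9^{-\delta N}.$$
For $\delta\le1/20$, this exceeds $\ell$ by a factor $e^{\Omega(N)}$.

### 3.3 Basic lemmas

**Lemma 3.1.** *Suppose $\|v(\theta)-v(\theta')\|\le\Delta$, and let $\kappa=e^{C\sqrt N\Delta}$. For every $S$, the probabilities of each outcome $(z,y_S)$ under the two states differ by a factor at most $\sqrt\kappa$. Consequently:*

1. *The Bayes rule of $\theta'$ has error at most $\kappa\ell(\theta,S)$ under $\theta$.*
2. *A set that minimizes $\ell(\theta',\cdot)$ over a family minimizes $\ell(\theta,\cdot)$ within a factor $\kappa$.*
3. *$-\ln q_{\theta'}\le-\kappa\ln q_\theta$ pointwise.*

PROOF. The probability of $(z,y_S)$ is $\pi(z)^{1-|S|}\prod_{i\in S}v_{i,z,y_i}$. Let $\Delta_1=\|v(\theta)-v(\theta')\|_1\le K\sqrt N\Delta$. Since $\pi(z)=\sum_yv_{i,z,y}$ for every $i$, we have $|\pi(z)-\pi'(z)|\le\Delta_1/N$. The log-ratio of the two probabilities is thus at most $\Delta_1/\lambda+\Delta_1/\lambda^2$ in absolute value.

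Items 1 and 2 follow by changing measure twice. For item 3, write $-\ln q=\ln(1+o)$, where $o$ is the posterior odds against the label, and use $\ln(1+\kappa o)\le\kappa\ln(1+o)$. □

The general bound on entropy in terms of error loses a factor $\ln(1/\ell)$, which can be of order $N$. The next lemma removes this factor.

**Lemma 3.2.** *In every state, $\mathbb E[-\ln q_\theta(Z\mid Y_S)]\le C\ell(\theta,S)$. In the symmetric binary case, with $\rho=\prod_{i\in S}\sqrt{1-x_i^2}$, we also have $c\rho/\sqrt N\le\ell(\theta,S)\le\rho$.*

PROOF. For labels $z\ne z'$, let $P,P'$ be the conditional laws of $Y_S$, and put $\Lambda=\ln(P'/P)$. The function $a\ln(1+b/a)$ increases in both arguments and is at most $\min(a,b)(1+|\ln(a/b)|)$. Using also $\ln(1+\sum o_j)\le\sum\ln(1+o_j)$, we get
$$\mathbb E[-\ln q_\theta]\le\sum_{z\ne z'}\sum_y\min(P,P')(1+|\Lambda|).$$
For each pair, $\ell(\theta,S)\ge\lambda\sum_y\min(P,P')$. It therefore suffices to compare these two sums over $y$, and we may assume $P\ne P'$.

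Let $\psi(\tau)=\ln\sum_yP^{1-\tau}P'^{\tau}$ and $P_\tau=e^{-\psi(\tau)}P^{1-\tau}P'^\tau$. Under $P_\tau$, the variable $\Lambda$ is a sum of independent terms bounded by $\omega=\ln(1/\lambda)$. Hence $|\psi'''|\le2\omega\psi''$, and $\psi''$ varies by a factor at most $\lambda^{-2}$ on $[0,1]$.

Fix $\tau$ to be the minimizer of $\psi$. Expanding $\psi(0)=\psi(1)=0$ to second order around $\tau$ gives $\tau/(1-\tau)\in[\lambda,1/\lambda]$. Thus $\min(\tau,1-\tau)\ge\lambda/2$, and
$$e^{\psi(\tau)}P_\tau e^{-|\Lambda|}\le\min(P,P')\le e^{\psi(\tau)}P_\tau e^{-\lambda|\Lambda|/2}.$$

Under $P_\tau$, $\Lambda$ has mean zero and some variance $\sigma^2$. By the Berry–Esseen theorem, its distribution function is within $2\omega/\sigma$ of the Gaussian one. So every unit interval has probability at most $C/(1+\sigma)$. Also, $P_\tau(|\Lambda|\le20\omega)\ge c/(1+\sigma)$. This follows from Berry–Esseen on $[-10\omega,10\omega]$ if $\sigma\ge10\omega$, and from Chebyshev's inequality otherwise. Both sums are therefore within constant factors of $e^{\psi(\tau)}/(1+\sigma)$.

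In the symmetric binary case, $\tau=1/2$, $e^{\psi(\tau)}=\rho$ and $\sigma\le\omega\sqrt N$, which gives the second claim. □

The last lemma constructs a fair bet among approximate predictions, in the spirit of defensive forecasting [13, 19].

**Lemma 3.3.** *Let $(w_h)$ be a probability vector, and let $\mathcal B_h$ be closed balls contained in the ball of radius $2N$ about the origin. Let $\hat v$ minimize $\sum_hw_h\,\mathrm{dist}(\hat v,\mathcal B_h)^2$, and let $\hat v+u_h$ be its projection on $\mathcal B_h$. For a random vector $\xi$ with $\|\xi\|\le2N$, define*
$$b_h=1+\frac{\langle u_h,\xi-\hat v\rangle}{32N^2}.\tag{1}$$
*Then $b_h\in[1/2,3/2]$ and $\sum_hw_hb_h=1$. If $\mathbb E\xi\in\mathcal B_h$, then $\mathbb E\ln b_h\ge\|u_h\|^2/(64N^2)$.*

PROOF. Optimality gives $\sum_hw_hu_h=0$. Thus $\hat v$ is an average of its projections, and both $\|u_h\|$ and $\|\xi-\hat v\|$ are at most $4N$. The first two claims follow.

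If $\mathbb E\xi\in\mathcal B_h$, the projection inequality gives $\langle u_h,\mathbb E\xi-\hat v\rangle\ge\|u_h\|^2$. Now use $\ln b\ge(b-1)-(b-1)^2$ on $[1/2,3/2]$, together with $(b_h-1)^2\le\|u_h\|^2/(64N^2)$. □

We call $h$ *far* if $\|u_h\|>N^{-2}$, and *near* otherwise. Put $a=1/(256N^6)$. A far $h$ with $\mathbb E\xi\in\mathcal B_h$ has $\mathbb E\ln b_h\ge4a$.

## 4. WORKER SELECTION AND FUSION WITHOUT GOLD TASKS

### 4.1 The problem

**Instance:** Worker costs, a budget per task, a predictor, and a stream of tasks with hidden $\delta$-honest states. Let $\mathcal S$ be the family of affordable worker sets.

**Question:** How close can a requester who never sees a true label come to
$$\mathrm{OPT}=\mathbb E\sum_t\ell_t,\qquad\ell_t=\min_{S\in\mathcal S}\ell(\theta^t,S)\,?$$

The oracle thus selects and fuses optimally in each state that occurs during the run. We treat selection with *known* error rates, which is NP-hard in general [21], as a subroutine.

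Besides a set from $\mathcal S$, the requester hires a uniformly random *panel* of $m$ workers. Let $s\le N$ bound the total number of hires per task. If all workers are affordable, we take $m=s=N$ and $\mathcal S=\{[N]\}$. There are then no extra hires and no selection subroutine.

### 4.2 The CrowdWager solution

#### 4.2.1 Algorithm

Put $\gamma=\delta^2m/4$ and $\beta=e^{-\gamma}$. A *hypothesis* $h$ is a string of labels for the past tasks, and $\theta_h$ is the predictor's output on it. Initially, the empty string has weight one.

**Algorithm 1: one task of CrowdWager.**

1. Apply Lemma 3.3 to the current weights and the balls of radius $\varrho=\varepsilon\sqrt N+2N\beta$ around the points $v(\theta_h)$. Let $\mu$ be the total weight of far hypotheses.
2. Hire a random panel $I$, and let $A$ be its plurality answer.
3. If $\mu>\beta^{1/4}$, set $S=\emptyset$ and output $\hat Z=A$. Otherwise, take the first near hypothesis $\hat h$, and hire a set $S\in\mathcal S$ minimizing $\ell(\theta_{\hat h},S)$. Output the Bayes decision $\hat Z$ of $\theta_{\hat h}$ on $Y_{S\cup I}$.
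4. Compute $b_h$ by Equ. (1), with $\xi_{i,z,y}=\frac Nm\mathbf 1\{i\in I,\ A=z,\ Y_i=y\}$.
5. Let $D$ be the event $\hat Z\ne A$. Set $f_h=1$ for near $h$, and $f_h=\exp(-a+\frac\gamma8\mathbf 1_D)$ for far $h$.
6. Give each extended string $hz$ the weight $w_hb_hf_h\,q_{\theta_h}(z\mid Y_{S\cup I})/R$, where $R=\sum_hw_hb_hf_h$.

Step 5 is a second bet. A far hypothesis pays the fee $a$ and wins a large prize if the output contradicts the panel. If it is the true hypothesis, its expected gain in step 4 covers the fee.

#### 4.2.2 Theoretical analysis

**Theorem 4.1.** *Suppose that every state is $\delta$-honest, $\gamma\ge C\ln N$, and $\varepsilon\le c\gamma/N$. Then, for every $T$, CrowdWager satisfies*
$$M\le e^{CN\varepsilon}\Big(1+\frac C\gamma\Big)\mathrm{OPT}+\frac{Cs}{\gamma}W.\tag{2}$$

PROOF. Fix a task, and condition on the past and on $\theta^t$. We repeatedly use that $\beta$ is smaller than a suitably large negative power of $N$.

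*The panel.* Given $Z=z$ and a label $y\ne z$, let $V_i=\mathbf 1\{Y_i=z\}-\mathbf 1\{Y_i=y\}$. Maclaurin's inequality and Hoeffding's lemma give
$$\mathbb E\prod_{i\in I}e^{-\delta V_i}\le\Big(\frac1N\sum_i\mathbb Ee^{-\delta V_i}\Big)^m\le e^{-\delta^2m/2}.$$
Hence $\Pr(A\ne Z)\le Ke^{-2\gamma}\le\beta$. We have $\|\xi\|\le N$, and $\xi$ would have mean $v(\theta^t)$ if $A$ were replaced by $Z$. So $\|\mathbb E\xi-v(\theta^t)\|\le2N\beta$.

*The normalizer.* For far $h$, we have $f_h-1\le-a/2+\beta^{-1/8}\mathbf 1_D$. Lemma 3.3 then yields
$$R\le1-\mu a/4+2\mu\beta^{-1/8}\mathbf 1_D.\tag{3}$$
The event $D$ can occur only if $\mu\le\beta^{1/4}$, so $\ln R\le2\beta^{1/8}\le a$ always.

*The true hypothesis.* From now on, $h$ is the true string. Its log-weight changes by
$$X_t=\ln b_h+\ln f_h-\ln R-Q,\qquad Q=-\ln q_{\theta_h}(Z\mid Y_{S\cup I}).$$
Let $e_t$ be the conditional probability of a mistake. Let $\kappa$ be the factor of Lemma 3.1 for distance $3\varrho+2N^{-2}$. Then $\kappa\le e^{CN\varepsilon+C/N}\le\beta^{-1/4}$. We claim that if the predictor is accurate on this task, then
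$$e_t\le\kappa^2\Big(1+\frac C\gamma\Big)\ell_t+\frac8\gamma\,\mathbb EX_t.\tag{4}$$

Accuracy gives $\mathbb E\xi\in\mathcal B_h$, so $\mathbb E\ln b_h\ge0$. The set $S$ does not depend on the panel, and the Bayes rule on $S\cup I$ is at least as good as $A$ or any rule on $S$. Therefore $\mathbb E\,\ell(\theta^t,S\cup I)\le\min(\beta,\ell(\theta^t,S))$. By Lemmas 3.1 and 3.2,
$$\mathbb EQ\le C\kappa\min\big(\beta,\ell(\theta^t,S)\big)\le C\beta^{3/4}.\tag{5}$$

*Case 1: $h$ is near and $\mu>\beta^{1/4}$.* The output is $A$, so $e_t\le\beta$. By Equ. (3) and (5),
$$\mathbb EX_t\ge a\beta^{1/4}/4-C\beta^{3/4}\ge\gamma\beta/8.$$

*Case 2: $h$ is near and $\mu\le\beta^{1/4}$.* Both $h$ and $\hat h$ are near, so $\|v(\theta^t)-v(\theta_{\hat h})\|\le3\varrho+2N^{-2}$. Lemma 3.1 gives
$$\ell(\theta^t,S)\le\kappa\ell_t,\qquad e_t\le\kappa\min(\beta,\kappa\ell_t).$$
Thus $\Pr(D)\le\beta+e_t\le2\beta^{3/4}$. By Equ. (3), $\mathbb E\ln R\le\mu(-a/4+4\beta^{5/8})\le0$. Hence $\mathbb EX_t\ge-\mathbb EQ\ge-C\kappa^2\ell_t$.

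*Case 3: $h$ is far.* Here $\mathbb E\ln b_h\ge4a$, while the fee, $\ln R$ and $\mathbb EQ$ are each at most $a$. So
$$\mathbb EX_t\ge a+\frac\gamma8\Pr(D)\ge\frac\gamma8\big(\beta+\Pr(D)\big)\ge\frac\gamma8e_t.$$

This proves Equ. (4) in all three cases.

If the predictor is inaccurate, we still have $X_t\ge-Cs$, because $b_h\ge1/2$ and $q_{\theta_h}\ge\lambda^{s+1}$. Since $\gamma\le s$, it follows that $e_t\le1\le Cs/\gamma+(8/\gamma)\mathbb EX_t$.

Finally, $\sum_tX_t$ is the logarithm of the final weight of the true string, and so is at most zero. Summing over the tasks and taking expectations proves Equ. (2). □

Taking $m=N$ and $\varepsilon=N^{-2}$ gives the bound in Section 1. Taking $m=\lceil C\delta^{-2}\ln N\rceil$ instead gives the ratio $1+O(1/\ln N)$ against optimal budgeted selection, even if the best set consists entirely of liars.

**Corollary 4.1.** *Let all workers answer, and let $\delta\ge C\sqrt{\ln N/N}$. There is one gold-free algorithm, depending only on $N,K,\lambda,\delta$, with the following property. For every stationary ergodic process $(Z_t,Y_t)$ whose conditional law given the past is always a $\delta$-honest state,*
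$$\limsup_{T\to\infty}M/\mathrm{OPT}\le1+C/(\delta^2N).$$

PROOF. On any finite alphabet there is a sequential probability assignment $P^*$ with $\mathrm{KL}(P_{1:T}\|P^*_{1:T})=o(T)$ for every stationary ergodic source $P$ [18]. Apply it to the pairs $(Z_t,Y_t)$, and predict the state whose joint law is closest in $\ell_1$ to its forecast. By the chain rule and Pinsker's inequality, this predictor has $W=o(T)$ for $\varepsilon=N^{-2}$. Now use Theorem 4.1 and $\mathrm{OPT}\ge\lambda^{N+1}T$. □

#### 4.2.3 Complexity of the algorithm

Algorithm 1 keeps exponentially many hypotheses. For a window predictor, it is enough to keep those that nearly agree with the panels.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that the predictor has window $L\le e^{\gamma/2}$. Then Equ. (2) can be attained using, per task, one call to the selection subroutine and $(KL)^{O(s/\gamma)}\mathrm{poly}(N)$ arithmetic operations and predictor calls. For $m=N$, this is $(KL)^{O(1/\delta^2)}\mathrm{poly}(N)$.*

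PROOF. Let $\alpha=\lambda^{3s}$ and $j=\lceil2\ln(1/\alpha)/\gamma\rceil=O(s/\gamma)$. Call a string of labels for the last $\min(L,t-1)$ tasks *admissible* if it differs from the panel answers in fewer than $j$ places. There are at most $(KL)^j$ such strings. The true string is inadmissible with probability at most $(L\beta)^j\le\alpha$.

After step 6, merge strings that agree on the last $L$ labels, discard the inadmissible ones, and renormalize. Some weight survives, since extending an admissible string by $A$ keeps it admissible. Then mix the weights with the uniform distribution on admissible strings, in proportions $1-\alpha$ and $\alpha$, as in [10]. Every admissible string now has weight at least $e^{-\Psi^*}$, where $\Psi^*=j\ln(KL)+\ln(1/\alpha)\le Cs$.

If the true string is admissible at time $t$, let $\Psi_t$ be minus its log-weight. The per-task bounds of Theorem 4.1 apply to such tasks. Otherwise, set $\Psi_t=\Psi^*$ and $X_t=0$. We claim that
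$$X_t\le\Psi_t-\Psi_{t+1}+2\alpha+\Psi^*\,\mathbf 1\{\text{the true string is inadmissible at }t+1\}.$$
If it is admissible at both times, merging and renormalizing can only raise its weight, and mixing costs at most $2\alpha$. If it is admissible only at time $t$, use $X_t\le\Psi_t$. If it is inadmissible at time $t$, use $\Psi_{t+1}\le\Psi^*$.

Since $\Psi_1=0$, we obtain $\sum_t\mathbb EX_t\le Cs\alpha T$. Charge one mistake to each inadmissible time. The bound then grows by at most $Cs\alpha T$. This is at most $C\,\mathrm{OPT}/\gamma$, because $\mathrm{OPT}\ge\lambda^{s+1}T$ and $\lambda\le1/2$.

It remains to compute $\hat v$. A point of norm at most $2N$ with $\|\sum_hw_hu_h\|\le\alpha$ suffices. It adds at most $\alpha$ to Equ. (3), and this is absorbed in the same way. The objective is convex and smooth, so the ellipsoid method finds such a point in time polynomial in $N$, the number of hypotheses and $\ln(1/\alpha)$. □

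As an example, let all workers answer symmetric binary tasks. Let each worker's error rate be an unknown function of whether his last answer was correct. By Azuma's inequality, empirical frequencies over $L=CN^5$ labeled tasks, clipped to $[\lambda,1-\lambda]$, are $N^{-2}$-accurate except with probability $\lambda^{3N}$. For a fixed margin $\delta$, we obtain $M\le(1+O(1/N))\mathrm{OPT}+O(N^5)$ in polynomial time.

### 4.3 A matching lower bound

**Theorem 4.3.** *Let $N$ be even and large, and let $N^{-1/2}\le\delta\le1/20$. There is a symmetric binary environment with $\lambda=1/5$, $\delta$-honest states, and an exact predictor of unbounded window, in which every gold-free requester has*
$$\liminf_{T\to\infty}M/\mathrm{OPT}\ge1+c/(\delta^2N).$$
*This holds when all workers answer, even if the requester knows the environment.*

PROOF. Let $n=\lceil12\delta^2N\rceil+2$. Let $d$ have half its entries equal to $1/2$ and half equal to $-1/2$. The environment repeats a cycle of two phases.

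In the first phase, all error rates are $1/4$, until $n$ tasks have produced tied votes. The true labels of these tasks encode a number $U\in\{1,\dots,2^n\}$, which is uniform given everything the requester has seen. The second phase has $2^n$ tasks. On them $x_i=\delta+d_i$, except that $x_i=\delta-d_i$ on the $U$-th task. The state is a function of the labeled past, so an exact predictor exists.

In the first phase, the oracle's error is at most the tie probability times $\frac12+\sum_{i\ge1}3^{-i}=1$. It therefore makes at most $n$ mistakes in expectation, and the requester makes at least as many as the oracle. In the second phase, Lemma 3.2 bounds the oracle's expected mistakes by $2^ne^{-N/8}\le1/8$.

Now consider task $k\le2^{n-1}$ of the second phase. Let $P$ be the law of (earlier record, $Y$, $Z$) given $U=k$. Let $P'$ be the law of (earlier record, $Y$, $-Z$) given $U>k$. The earlier record has the same law in both cases. Given the last coordinate $z$, the answers have means $z(\delta-d_i)$ under $P$ and $z(-\delta-d_i)$ under $P'$. Hence
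$$\mathbb E_P[P/P']=\prod_i\Big(1+\frac{4\delta^2}{1-(\delta+d_i)^2}\Big)\le e^{8\delta^2N}\le2^{n-2}.$$
An output equal to the last coordinate is wrong under $P'$, and any other output is wrong under $P$. Since $\Pr(U>k)\ge1/2$, Markov's inequality shows that the mistake probability is at least
$$\sum\min\big(2^{-n}P,\tfrac12P'\big)\ge2^{-n}P\big(P/P'\le2^{n-1}\big)\ge2^{-n-1}.$$

The requester thus makes at least $1/4$ mistakes in expectation in the second phase. Per cycle, its excess over the oracle is at least $1/8$, while the oracle makes at most $n+1$ mistakes. The last, incomplete cycle changes the totals by an amount bounded independently of $T$. Since $n=O(\delta^2N)$, the claim follows. □

## 5. GOLD TASKS UNDER A MALICIOUS MAJORITY

We now drop honesty. In this section, the true and predicted states are symmetric binary, and all workers answer. We assume that every true state is *informative*, meaning $\|x^t\|^2\ge C\ln N$. By Lemma 3.2, $\ell_t\le e^{-\|x^t\|^2/2}$ is then smaller than a large negative power of $N$. After giving its output, the requester may buy $Z_t$ as a gold label.

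Let $r_t=\min_zq_{\theta^t}(z\mid Y_t)$ be the oracle's posterior error, and define
$$\Phi(\eta)=\sum_t\mathbb E\min(1,r_t/\eta).$$

### 5.1 Adaptive gold tasks

**Theorem 5.1.** *In this setting, let $\varepsilon=N^{-2}$, $0<\eta\le N^{-7}$ and $0<g\le1$. There is an algorithm that buys at most $gT+C\Phi(\eta)+CN^7W$ gold labels in expectation, and has*
$$M\le W+\Big(1+\frac CN\Big)\Big(\sqrt{\mathrm{OPT}}+C\sqrt{N(\eta\Phi(\eta)+W)/g}\Big)^2.$$

PROOF. *The algorithm.* Keep weights on label strings as before. Use the statistic $\xi=(Y_iY_j/N)_{i\ne j}$, whose mean is $\nu(x)=(x_ix_j/N)_{i\ne j}$. Apply Lemma 3.3 to the balls of radius $4\varepsilon$ around the points $\nu(x_h)$. An accurate prediction has $\|x_h-x^t\|\le2\varepsilon\sqrt N$, so its ball contains $\mathbb E\xi$.

After seeing $Y$, let $\mathcal I_h$ be the interval of distributions on $\{-1,1\}$ whose log-odds are within $\zeta=C/N$ of those of $q_{\theta_h}(\cdot\mid Y)$. By Lemma 3.1, it contains the true posterior $q$ whenever $\theta_h$ is accurate. By the intermediate value theorem, there is a distribution $\bar q$ such that
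$$\bar q=\sum_hw_hb_hq_h^\circ,\qquad q_h^\circ=\text{the point of }\mathcal I_h\text{ closest to }\bar q.$$
Output the more likely label under $\bar q$.

Buy gold if there is no near hypothesis, or if the first near hypothesis $\hat h$ has posterior error above $\eta$. Otherwise, buy it with probability $g$. Without gold, give $hz$ the weight $w_hb_hq^\circ_h(z)$. With gold, keep only $z=Z_t$ and divide these weights by $\bar q(Z_t)$. In both cases the weights sum to one.

*Identification up to sign.* Let $h$ be the true string, and suppose that it is accurate and near. Then $\|\nu(x^t)-\nu(x_{\hat h})\|\le14N^{-2}$. Choose $\hat x=\pm x_{\hat h}$ with $\langle x^t,\hat x\rangle\ge0$, and put $d=x^t-\hat x$ and $d'=x^t+\hat x$. Since $\|d'\|^2\ge10$ and $|d'_i|\le2$,
$$N^2\|\nu(x^t)-\nu(\hat x)\|^2=\frac{\|d\|^2\|d'\|^2+\langle d,d'\rangle^2}{2}-\sum_id_i^2d_i'^2\ge\|d\|^2.$$
So $\|d\|\le14/N$. Posterior error is unchanged by a global change of sign. By Lemma 3.1, the posterior error of $\hat h$ is therefore within a factor 2 of $r_t$. Thus gold is forced only if $r_t>\eta/2$, and skipped only if $r_t\le2\eta$.

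*The weight of the true string.* Suppose that $h$ is accurate, and let $k_t=\mathrm{KL}(q_h^\circ\|\bar q)$. The point $q_h^\circ$ lies between $\bar q$ and $q$. Hence, with gold,
$$\mathbb E\big[\ln(q_h^\circ(Z)/\bar q(Z))\mid Y\big]\ge k_t.$$
Without gold, the argument for item 3 of Lemma 3.1 gives
$$\mathbb E[-\ln q_h^\circ(Z)\mid Y]\le e^{2\zeta}r_t\ln(e/r_t)\le CNr_t.$$
If $h$ is far, the mean of this loss is at most $CN\ell_t\le a$, while $\mathbb E\ln b_h\ge4a$. If $h$ is near, the loss occurs only when $r_t\le2\eta$. So the change $X_t$ in its log-weight satisfies
$$\mathbb EX_t\ge3a\,\mathbf 1\{h\text{ is far}\}+g\,\mathbb Ek_t-CN\eta\,\mathbb E\min(1,r_t/\eta).$$
On inaccurate tasks, $X_t\ge-CN$.

Among accurate tasks, let $T_{\rm far}$ be the expected number on which $h$ is far, and let $\mathcal K$ be the expected sum of the $k_t$. From $\sum_tX_t\le0$ we obtain
$$3aT_{\rm far}+g\mathcal K\le CN\big(\eta\Phi(\eta)+W\big).\tag{6}$$
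The expected number of gold labels is at most $gT+2\Phi(\eta)+T_{\rm far}+W$. With Equ. (6), this gives the first claim.

*The mistakes.* For any event, the square roots of its probabilities under $q_h^\circ$ and $\bar q$ differ by at most $\sqrt{k_t}$. Our output is optimal for $\bar q$. Comparing it with the oracle's output shows that, on an accurate task,
$$\sqrt{\Pr(\hat Z\ne Z\mid Y)}\le e^{2\zeta}\big(\sqrt{r_t}+2\sqrt{k_t}\big).$$
Minkowski's inequality and Equ. (6) complete the proof. □

**Corollary 5.1.** *In the same setting, suppose that $W=0$ and that a number $\ell\le N^{-5}$ with $\mathrm{OPT}\le\ell T$ is given. Then $CN^{5/2}\sqrt\ell\,T$ gold labels in expectation suffice for $M\le(1+C/N)\ell T$.*

PROOF. In any state, $\mathbb E\sqrt{r_t}\le\mathbb E\sqrt{2r_t(1-r_t)}=\rho/\sqrt2$, which is at most $C\sqrt N\ell_t$ by Lemma 3.2. Hence $\Phi(\eta)\le C\sqrt N\,\ell T/\sqrt\eta$. Take $\eta=\ell/N^2$ and $g=N^{5/2}\sqrt\ell$. □

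### 5.2 Comparison with other gold strategies

We test this bound on a simple version of the smart malicious workers of [15]. Fix $p\in(0,1/2)$. A *switching worker* starts out truthful. Before each task he switches between telling the truth and lying with probability $p$, independently of everything else. For large $N$ this crowd is informative, and it has an exact predictor of window one. The oracle's error rate $\ell$ is that of majority voting among $N$ workers with error rate $p$.

**Theorem 5.2.** *For switching workers and all sufficiently large $T$:*

1. *If at most $gT$ gold tasks are fixed in advance, then $M\ge\frac T{16}\min(1,\ell/g)$.*
2. *If $M\le\eta T$ with $\eta\le1/40$, then the requester buys at least $c\Phi(\eta)$ gold labels in expectation, however they are chosen.*

PROOF. Set $Z_0=Y_{i,0}=1$. The variables $Z_tZ_{t-1}$ are independent and uniform. Each product $Y_{i,t}Y_{i,t-1}$ is a copy of $Z_tZ_{t-1}$, flipped independently with probability $p$. Given the answers, the variables $Z_tZ_{t-1}$ therefore remain independent, and their posterior errors $r_t$ are i.i.d. with mean $\ell$.

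Let $t'<t$ be the last gold task before $t$, or $0$ if there is none. The decisions to buy gold so far depend only on the answers, private coins, and labels up to time $t'$. So the requester's posterior error on task $t$ is
$$\frac12\Big(1-\prod_{t'<k\le t}(1-2r_k)\Big).\tag{7}$$

For item 1, at least half of the tasks have $t-t'>1/(4g)$ once $gT\ge1$. On each of them, the mean of Equ. (7) is at least $\frac12(1-e^{-\ell/(2g)})\ge\frac18\min(1,\ell/g)$.

For item 2, let $\eta'=20\eta$, $\varphi=\mathbb E\min(1,r_t/\eta')$ and $n=\lceil8/\varphi\rceil$. Cut time into $J=\lfloor T/(2n)\rfloor\ge T/(4n)$ blocks of length $2n$. Call a block *heavy* if $\sum r_t\ge\eta'$ over its first half. Chebyshev's inequality for $\sum\min(1,r_t/\eta')$ shows that a block is heavy with probability at least $3/4$.

In a heavy block without gold, Equ. (7) is at least $\eta'/2$ throughout the second half. If at most $J/4$ gold labels are bought in expectation, the expected number of such blocks is at least $J/2$. Then $M\ge Jn\eta'/4>\eta T$, a contradiction. Finally, $J/4\ge c\varphi T\ge c\Phi(\eta)$. □

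For these workers, take $\eta=\ell/N^2$ and $g=N\Phi(\eta)/T$ in Theorem 5.1. This gives $M\le(1+C/N)\mathrm{OPT}$ with $O(N^3\Phi(\ell))$ gold labels. By item 2, even $M\le2\,\mathrm{OPT}$ requires $\Omega(\Phi(\ell))$ of them.

To evaluate the lower bound, put $E_p=-\ln(2\sqrt{p(1-p)})$ and $\omega_p=\ln\frac{1-p}p$. Lemma 3.2 gives $\ell=e^{-NE_p+O(\ln N)}$. If $k$ workers switch, then $r_t=1/(1+e^{|N-2k|\omega_p})$. Thus $r_t\ge\ell$ for some $k$ with $k/N\to\frac12-\frac{E_p}{2\omega_p}$ as $N\to\infty$. The binomial probability of this $k$ yields
$$\Phi(\ell)/T\ge\ell^{\chi(p)+o(1)},\qquad\chi(p)=\frac1{E_p}\mathrm{KL}\Big(\frac12-\frac{E_p}{2\omega_p}\,\Big\|\,p\Big).$$
As $p\to0$, the first argument tends to $1/4$ and $\chi(p)\to1/2$. Hence no exponent larger than $1/2$ works in Corollary 5.1 for all $\lambda$.

## 6. RELATED WORK

Most theory on label aggregation concerns the static model of Dawid and Skene [5]. Zhang et al. [20] gave provably accurate estimators of the confusion matrices, and Gao et al. [9] found the optimal error exponent. Bonald and Combes [3] obtained finite regret against the oracle for static binary workers who are honest on average.

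For changing workers, the closest guarantees are those of [3], which assume slow drift, and of Mazzetto et al. [14], which adapt the window to unknown drift. The latter work assumes independent tasks and workers who are all better than chance. Both bound the error in the estimated accuracies by a sampling term plus a drift term. These bounds do not become small when error rates jump on every task. Our results need an accurate supervised predictor instead of small drift. They bound mistakes multiplicatively, even when the oracle's error is exponentially small.

Donmez et al. [6], Jung et al. [12] and Qiu et al. [15] built temporal models of workers. Jung and Lease [11] experimentally compared initial gold, periodic gold and soft labels for training such models. We know of no earlier theorem that determines the cost of missing ground truth for general history-dependent workers.

Several of our tools come from elsewhere. Error propagation is classical in decision-feedback equalization [7]. Running an estimator on each candidate history is known as per-survivor processing [16], and a similar device appears in agnostic online learning [2]. Lemma 3.3 is a quantitative, finite-dimensional form of the betting arguments of Vovk et al. [19] and Kosoy [13]. Lemma 3.2 uses the tilting method of Bahadur and Ranga Rao [1]. Section 5 draws on Forney's erasure rule [8], on random label queries [4], and on identification from pairwise agreement [3]. Its lower bound resembles known examples of unstable filters [17].

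What is new here is the second bet of Algorithm 1, its balance against the entropy of the labels, and the resulting upper and lower bounds.

## 7. CONCLUSION

In this paper, we measured what ground truth is worth to an accurate behavior predictor, for conditionally independent workers whose answer probabilities are bounded away from zero. If the crowd is honest on average with a small margin $\delta\ge C\sqrt{\ln N/N}$, all gold tasks together are worth a worst-case factor of $1+\Theta(1/(\delta^2N))$. For informative symmetric binary crowds with no honesty assumption, a gold rate near the square root of the oracle's error suffices, provided that the gold tasks are chosen adaptively.

Our results are theoretical, and we have not optimized their constants. The running time in Theorem 4.2 has an exponent of order $s/(\delta^2m)$, and the algorithms of Corollary 4.1 and Theorem 5.1 are not polynomial in general. Faster algorithms remain open, as do guarantees for colluding workers and for persistently inaccurate predictors.
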